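# Data-driven wavelet estimations in the convolution structure density model with an unknown contamination level

Claude

*Autonomous unpublished manuscript*

**Abstract:** We estimate a bounded density, supported in a known compact interval, when each observation is corrupted with probability $\alpha$ by noise with a known density $g$. Cao obtained adaptive $L^p$ risk bounds over Besov balls for known $\alpha$. We construct a wavelet estimator that uses neither $\alpha$ nor the Besov indices. For every $\alpha<1$ outside an exceptional set determined by $g$ and the interval, it attains the minimax rate for known $\alpha$, with no logarithmic loss and no lower bound on the Fourier transform of the noise. For ordinary smooth noise, the same estimator attains the deconvolution rate at $\alpha=1$. No level below one is exceptional for Gaussian, Cauchy or Laplace noise. Conversely, near a level below one that is exceptional for a smaller interval, the rate on large Besov balls cannot be faster than $n^{-1/3}$. Under a uniform Fourier condition and in the absence of exceptional levels, we also obtain a bound that is uniform over $\alpha\in[0,1]$.

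**Keywords:** wavelets; Besov spaces; generalized deconvolution model; unknown contamination level; minimax adaptivity

**Mathematics Subject Classification:** 42C40, 62G07, 62G20

## 1. Introduction and preliminary

Measurement errors often affect only a part of a sample, and the size of that part is seldom known. We study this situation in the model of Hesse [12] and Lepski and Willer [16, 17]. The data $Z_1,\dots,Z_n$ are independent copies of
$$Z=X+\varepsilon Y, \tag{1.1}$$
where $X,Y,\varepsilon$ are independent, $X$ has an unknown density $f$, $Y$ has a known density $g$, and $\varepsilon$ is Bernoulli with parameter $\alpha\in[0,1]$. Write $w^{ft}(t)=\int e^{-itx}w(x)dx$ and
$$\mu_a:=(1-a)\delta_0+ag,\qquad G_a:=\mu_a^{ft}=1-a+ag^{ft}.$$
The density of $Z$ is then $h=\mu_\alpha*f$.

For $\alpha=0$, adaptive $L^p$ estimation up to logarithmic factors was developed by Donoho et al. [7] and Goldenshluger and Lepski [11]. For $\alpha=1$, see Li and Liu [18]. For general $\alpha$, Lepski and Willer [16, 17] gave lower bounds and an adaptive kernel estimator on anisotropic Nikol'skii classes. Their estimator loses a logarithm in the dense zone. Lepski [15] avoided this loss when the class and the risk have the same integrability index.

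Our starting point is Theorem 1.2 of Cao [4]. It states a bound $(\ln n/n)^{\theta p}$ for a data-driven wavelet estimator over compactly supported Besov balls, under the conditions

(T1) $|G_\alpha(t)|\gtrsim(1+t^2)^{-\beta(\alpha)/2}$, where $\beta(1)=\beta$ and $\beta(\alpha)=0$ for $\alpha<1$;

(T2) $G_\alpha'$ and $G_\alpha''$ are bounded.

Here $A\lesssim B$ means $A\le CB$ with $C$ independent of $n$, $f$ and the resolution level, and $A\sim B$ means $A\lesssim B\lesssim A$.

All these estimators require the value of $\alpha$. Unknown parameters have been treated in neighbouring models: the noise scale in [3], the mass of an atom in [9], and the proportion of an unrelated contaminating component in [19]. In such problems the unknown parameter can slow down the estimation. We know of no published $L^p$ theory for (1.1) with $\alpha$ unknown.

In this paper we show that adaptation to $\alpha$ costs nothing in the rate, apart from one obstruction. Let $f$ be supported in $I=[-L,L]$. We call $a\in[0,1]$ **exceptional**, and write $a\in\mathcal E_L$, if there is a real distribution $u$ such that
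$$\operatorname{supp}u\subseteq I,\qquad \operatorname{supp}(g*u)\subseteq I,\qquad \mu_a*u\ \text{ is a probability measure}. \tag{1.2}$$
For instance, every level is exceptional if $g$ is supported in $I$ (take $u=\delta_0$). No level below one is exceptional for Gaussian, Cauchy or Laplace noise (Corollary 1.1).

Condition (T2) is never used below. The following conditions, with a known $\beta>0$, are assumed only where stated:

(D) $|g^{ft}(t)|\gtrsim(1+t^2)^{-\beta/2}$;

(U) $|G_a(t)|\gtrsim\max\{1-a,(1+t^2)^{-\beta/2}\}$, uniformly in $a\in[0,1]$.

Condition (D) is (T1) at $\alpha=1$. Condition (U) implies (D), and follows from it when $g^{ft}\ge0$. If (D) is not assumed, we put $\beta=0$.

Fix a compactly supported orthonormal scaling function and wavelet $\phi,\psi\in C^\ell$, with an integer $\ell\ge\beta+1$. The moments of $\psi$ up to order $\ell$ vanish [5]. Let $\psi_{jk}=2^{j/2}\psi(2^j\cdot-k)$ for $j\ge0$, and $\psi_{-1,k}=\phi(\cdot-k)$. The set $\Lambda_j$ of indices $k$ for which $\operatorname{supp}\psi_{jk}$ meets $I$ has $O(2^j)$ elements. For $v\in\mathbb R^{\Lambda_j}$ put $\psi_{j,v}=\sum_kv_k\psi_{jk}$. Bounded overlap of the supports gives
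$$\|\psi_{j,v}\|_p\lesssim2^{j(1/2-1/p)}\|v\|_p,\qquad1\le p\le\infty. \tag{1.3}$$

Let $b_j=(\langle f,\psi_{jk}\rangle)_k$. For $0<s<\ell$ and $r,q\in[1,\infty]$, the Besov norm is
$$\|f\|_{B^s_{r,q}}=\big\|\big(2^{j(s+1/2-1/r)}\|b_j\|_r\big)_{j\ge-1}\big\|_q.$$
For functions supported in $I$ it is bounded by a multiple of the $C^\ell$ norm. We work with the class of [4],
$$\mathcal F:=\{f\text{ a density}:\ \operatorname{supp}f\subseteq I,\ \|f\|_{B^s_{r,q}}\le M,\ \|f\|_\infty\le M\}.$$

### 1.1. Data-driven wavelet estimator and main results

We say that the *uniform case* holds if (U) is satisfied and $\mathcal E_L=\emptyset$. This is a property of the known $g$ and $L$. The estimator is built in three steps.

**The contamination level.** Let $n_1=\lfloor n/2\rfloor$, and let $P_{n_1}$ be the empirical measure of $Z_1,\dots,Z_{n_1}$. Let $\mathcal P$ be the set of probability measures on $I$. We norm the Sobolev space $H^{-1}$ by
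$$\|w\|_{-1}^2=\frac1\pi\int\frac{|w^{ft}(t)|^2}{1+t^2}dt,$$
so that probability measures have norm at most one. Define
$$D(a):=\inf_{\nu\in\mathcal P}\|\mu_a*\nu-P_{n_1}\|_{-1},\qquad
\omega(a):=\inf_{a'\in[0,1]\setminus\{a\}}\ \inf_{\nu,\nu'\in\mathcal P}\frac{\|\mu_{a'}*\nu'-\mu_a*\nu\|_{-1}}{|a'-a|}.$$
The function $D$ is 2-Lipschitz. The function $\omega$ is known and upper semicontinuous, and $\omega\le2$.

Let $\widehat\alpha$ be the smallest minimizer of $D$ on $[0,1]$. If $D(1)\le n^{-1/4}$ and the uniform case does not hold, put $(\widetilde\alpha,\widetilde\omega)=(1,1)$. Otherwise put $(\widetilde\alpha,\widetilde\omega)=(\widehat\alpha,\omega(\widehat\alpha))$.

**The coefficients.** If $a=1$, or in the uniform case, define $K_a$ by
$$(K_aw)^{ft}(t)=w^{ft}(t)/G_a(-t). \tag{1.4}$$
In all other cases let $\check\mu_a$ be the reflection of $\mu_a$, and set
$$K_aw=\mu_a*S_a^{-1}(w1_I),\qquad\text{where } S_av:=1_I\cdot(\check\mu_a*\mu_a*v),\quad v\in L^2(I). \tag{1.5}$$
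Lemma 2.1 justifies these definitions. Put
$$\Gamma_j(a):=\sup_{\|v\|_2=1}\max\big\{\|K_a\psi_{j,v}\|_2,\ 2^{-j/2}\|K_a\psi_{j,v}\|_\infty\big\}.$$
For $-1\le j\le J:=\lfloor\log_2(n/\ln n)\rfloor$ and $k\in\Lambda_j$, let
$$y_{jk}:=\frac1{n-n_1}\sum_{i>n_1}(K_{\widetilde\alpha}\psi_{jk})(Z_i),\qquad\sigma_j:=\frac{\Gamma_j(\widetilde\alpha)}{\widetilde\omega\sqrt n}.$$

**The thresholds.** Let $T_j=\max\{1,\lceil j/2\rceil\}$ and $\tau_{jt}=\lambda\sigma_j\sqrt t$. Here $\lambda\ge1$ is a large constant depending only on $M,L,p,\beta$ and the basis. Let $\widehat t_j$ be the smallest integer $t\in[1,T_j)$ with
$$\#\{k:|y_{jk}|>2\tau_{jt}\}\ge2^{j-t+1}, \tag{1.6}$$
and let $\widehat t_j=T_j$ if there is none. Finally,
$$\widehat b_{jk}:=y_{jk}1\{|y_{jk}|>2\tau_{j\widehat t_j}\},\qquad
\widehat f_n:=1_I\min\Big\{M,\Big(\sum_{j=-1}^J\sum_{k\in\Lambda_j}\widehat b_{jk}\psi_{jk}\Big)_+\Big\}. \tag{1.7}$$
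We set $\widehat f_n=0$ if $\widetilde\omega=0$, or if $\widetilde\alpha=1$ and (D) is not assumed. The construction does not use $\alpha,s,r$ or $q$.

Several ingredients are borrowed. Minimum distance estimation with characteristic functions is classical, and is used for deconvolution in [10]. Meister [20] exploited compact support to weaken Fourier conditions on the noise. The test of $\alpha=1$ is a device of Hodges type. Rule (1.6) is a variant of false discovery rate thresholding [1], and we compare it with the level-dependent thresholds of Delyon and Juditsky [6]. For related ways of removing logarithms, see [2, 13, 14].

The first result concerns $\alpha$ alone and needs no smoothness.

**Theorem 1.1.** *For every $g$, every $\alpha\in[0,1]$, every density $f$ on $I$ and every $x>0$, with probability at least $1-e^{-x^2/2}$,*
$$\max\{\omega(\alpha),\omega(\widehat\alpha)\}\,|\widehat\alpha-\alpha|\le2(1+x)/\sqrt{n_1}.$$
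*Moreover, $\omega$ is bounded away from zero on each compact subset of $[0,1)\setminus\mathcal E_L$.*

From now on $1\le p<\infty$, $0<s<\ell$ and $r,q\in[1,\infty]$. For $\gamma\ge0$ put $p_\gamma=r+\frac{2sr}{2\gamma+1}$. For real $N\ge3$ let
$$R_N(\gamma):=\begin{cases}
N^{-\frac{sp}{2s+2\gamma+1}},&p<p_\gamma;\\[2pt]
\big(\frac{\ln N}N\big)^{\frac{sr}{2\gamma+1}}(\ln N)^{(1-r/q)_+},&p=p_\gamma;\\[2pt]
\big(\frac{\ln N}N\big)^{\frac{sr}{2\gamma+1}},&p>p_\gamma,\ s\le\frac1r;\\[2pt]
\big(\frac{\ln N}N\big)^{\frac{(s-1/r+1/p)p}{2(s-1/r)+2\gamma+1}},&p>p_\gamma,\ s>\frac1r,
\end{cases}$$
and let $R_N(\gamma)=1$ for $N<3$. The following is our main result.

**Theorem 1.2.** *Let $\widehat f_n$ be given by (1.7).*

*(i) For every density $g$ and every compact set $\mathcal C\subset[0,1)\setminus\mathcal E_L$,*
$$\sup_{\alpha\in\mathcal C}\sup_{f\in\mathcal F}E\|\widehat f_n-f\|_p^p\lesssim R_n(0).$$

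*(ii) If (D) holds and $\alpha=1$, then $\sup_{f\in\mathcal F}E\|\widehat f_n-f\|_p^p\lesssim R_n(\beta)$.*

*(iii) Suppose that $\alpha$ is known, and take $(\widetilde\alpha,\widetilde\omega)=(\alpha,1)$. Then the bound $R_n(0)$ holds for each $\alpha<1$, exceptional or not, and (ii) remains valid.*

In the uniform case, the passage from one rate to the other can also be controlled.

**Theorem 1.3.** *If (U) holds and $\mathcal E_L=\emptyset$, then, with a constant independent of $\alpha\in[0,1]$,*
$$\sup_{f\in\mathcal F}E\|\widehat f_n-f\|_p^p\lesssim\min\{R_n(\beta),\,R_{n(1-\alpha)^2}(0)\}.$$

For $V\subseteq[0,1]$ let
$$\mathcal R_n(V):=\inf_{\widetilde f}\sup_{\alpha\in V}\sup_{f\in\mathcal F}E\|\widetilde f-f\|_p^p,$$
where the infimum is over all estimators. Let $g_\beta$ be the symmetrized Gamma density, defined by $g_\beta^{ft}(t)=(1+t^2)^{-\beta/2}$. It satisfies (U), and $g_2$ is the Laplace density.

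**Theorem 1.4.** *Each of the following holds when $M$ and $n$ are sufficiently large.*

*(i) For every $g$ and $\alpha$, $\mathcal R_n(\{\alpha\})\gtrsim R_n(0)$.*

*(ii) For $g=g_\beta$, $\mathcal R_n(\{1\})\gtrsim R_n(\beta)$. If also $p<p_\beta$, then $\mathcal R_n(\{\alpha\})\gtrsim\min\{R_n(\beta),R_{n(1-\alpha)^2}(0)\}$ uniformly in $\alpha\in[0,1]$.*

*(iii) If $\alpha<1$ and $\alpha\in\mathcal E_{L'}$ for some $L'<L$, then $\mathcal R_n(V)\gtrsim n^{-p/3}$ for every neighbourhood $V$ of $\alpha$ in $[0,1]$.*

**Corollary 1.1.** *If $g$ is real analytic on $\mathbb R$, then $\mathcal E_L=\emptyset$. For $g=g_\beta$ and sufficiently large $M$, there are three cases.*

*(a) If $\beta$ is not an even integer, then $\mathcal E_L=\emptyset$ and $\mathcal R_n([0,1])\sim R_n(\beta)$.*

*(b) If $\beta\in\{2,6,10,\dots\}$, then $\mathcal E_L=\{1\}$. The estimator $\widehat f_n$ attains the known-$\alpha$ minimax rate at each fixed $\alpha\in[0,1]$, although $\mathcal R_n([0,1])\gtrsim(\ln n)^{-2\beta p}$.*

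*(c) If $\beta\in\{4,8,12,\dots\}$, then $\mathcal E_L$ contains all levels close to $1$, and $\mathcal R_n([0,1])\gtrsim1$.*

**Remark 1.1.** The power of $n$ in $R_n(\beta(\alpha))$ is the exponent $\theta p$ of [4, Theorem 1.2]. Besides adapting to $\alpha$, Theorem 1.2 removes (T2), removes (T1) for $\alpha<1$, and removes the logarithm for $p<p_{\beta(\alpha)}$.

On the line $p=p_{\beta(\alpha)}$ with $q>r$, our bound has a factor $(\ln n)^{1-r/q}$ that is absent from the statement in [4]. By Theorem 1.4 this factor cannot be dropped, so that statement needs a correction there. The reason is that the series summed in [4, (3.6)] consists of about $\ln n$ equal terms on this line.

**Remark 1.2.** The set $[0,1)\setminus\mathcal E_L$ is relatively open by Proposition 2.1. Theorems 1.2 and 1.4 therefore give a criterion for $\alpha<1$: the rate $R_n(0)$ is attainable uniformly near $\alpha$, for all $L,M,s,r,q,p$, if and only if $\alpha\notin\bigcup_L\mathcal E_L$. For the necessity, note that $R_n(0)=o(n^{-p/3})$ when $s>1$ and $r\ge p$.

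## 2. Two propositions

The first proposition shows that $\alpha$ depends stably on $h$. The second converts this stability into a risk bound. We begin with the inversion of $\mu_a$.

**Lemma 2.1.** *Fix $\bar a<1$.*

*(i) $\|w\|_{-1}\lesssim\|\mu_a*w\|_{-1}$, uniformly over $a\le\bar a$ and $w\in H^{-1}$ supported in $I$.*

*(ii) The operators (1.5) are well defined and satisfy $\Gamma_j(a)\lesssim1$ uniformly over $a\le\bar a$.*

*(iii) The operators (1.4) satisfy $\Gamma_j(a)\lesssim\min\{2^{j\beta},(1-a)^{-1}\}$, for $a=1$ under (D), and uniformly over $a\in[0,1]$ under (U).*

*In both (ii) and (iii),*
$$\int(K_a\psi_{j,v})\,(\mu_a*f)=\int\psi_{j,v}f,\qquad f\in L^2(I). \tag{2.1}$$

*Proof.* If $w$ has compact support and $\mu_a*w=0$, then $w=0$. Indeed, $G_a(0)=1$, so the entire function $w^{ft}$ vanishes near the origin.

(i) Suppose that $\|w_m\|_{-1}=1$ and $\|\mu_{a_m}*w_m\|_{-1}\to0$. Along a subsequence, $a_m\to a$ and $w_m\to w$ weakly. Then $\mu_a*w=0$, so $w=0$. Since all $w_m$ are supported in $I$, the functions $w_m^{ft}$ are locally uniformly bounded and tend to zero pointwise.

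By the Riemann–Lebesgue lemma there is $t_0$ with $|G_{a_m}(t)|\ge(1-\bar a)/2$ for $|t|>t_0$. Hence the contributions of both $\{|t|\le t_0\}$ and $\{|t|>t_0\}$ to $\|w_m\|_{-1}^2$ tend to zero. This is a contradiction.

(ii) We have $S_av=(1-a)^2v+1_I(k_a*v)$ with $k_a\in L^1$. Approximating $k_a$ in $L^1$ by smooth functions shows that the second term is a compact operator on both $L^2(I)$ and $L^\infty(I)$. Since $\langle S_av,v\rangle=\|\mu_a*v\|_2^2$, the operator $S_a$ is injective. By the Fredholm alternative it is invertible on both spaces.

The map $a\mapsto S_a$ is norm continuous, so the inverses are uniformly bounded for $a\le\bar a$. Now (1.3) bounds $\Gamma_j(a)$. The left side of (2.1) equals $\langle S_a^{-1}(\psi_{j,v}1_I),S_af\rangle$, and $S_a$ is self-adjoint. This proves (2.1).

(iii) Let $\|v\|_2=1$ and $W=K_a\psi_{j,v}$. The bound $\|\psi_{j,v}\|_{H^x}\lesssim2^{jx}$ holds for $x=0$ and $x=\ell$, and by interpolation for all $x\in[0,\ell]$. Therefore
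$$\|W\|_2+2^{-j}\|W'\|_2\lesssim\min\{2^{j\beta},(1-a)^{-1}\}.$$
The inequality $\|W\|_\infty^2\le\|W\|_2\|W'\|_2$ completes the bound on $\Gamma_j(a)$. Parseval's identity gives (2.1). □

**Proposition 2.1.** *The set $[0,1)\setminus\mathcal E_L$ is open in $[0,1)$, and $\inf_{\mathcal C}\omega>0$ for each compact subset $\mathcal C$ of it. In the uniform case, $\inf_{[0,1]}\omega>0$.*

*Proof.* We use the weak compactness of $\mathcal P$ and the fact that convolution with $g$ is bounded, hence weakly continuous, on every Sobolev space $H^x$.

Let $a_m\in\mathcal E_L$ tend to $a<1$, and let $u_m$ be the corresponding distributions in (1.2). Each $u_m^{ft}$ is continuous, $|G_{a_m}u_m^{ft}|\le1$, and $G_{a_m}(t)\to1-a_m>0$ as $|t|\to\infty$. So $u_m^{ft}$ is bounded and $u_m\in H^{-1}$. By Lemma 2.1(i), the sequence $(u_m)$ is bounded in $H^{-1}$. A weak limit point satisfies (1.2) at $a$. This proves the openness.

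Now let $\mathcal C$ be as stated, or let $\mathcal C=[0,1]$ in the uniform case. Suppose that $\inf_{\mathcal C}\omega=0$. Then there are $a_m\in\mathcal C$, $a_m'\ne a_m$ and $\nu_m,\nu_m'\in\mathcal P$ such that, with $w_m=(\nu_m'-\nu_m)/(a_m'-a_m)$,
$$\frac{\mu_{a_m'}*\nu_m'-\mu_{a_m}*\nu_m}{a_m'-a_m}=\mu_{a_m}*w_m+g*\nu_m'-\nu_m'\longrightarrow0\quad\text{in }H^{-1}.$$
In particular, $\mu_{a_m}*w_m$ is bounded in $H^{-1}$. By Lemma 2.1(i), or by (U), the sequence $(w_m)$ is bounded in $H^{-1-\beta}$.

Pass to a subsequence along which $a_m\to a\in\mathcal C$, and $w_m\to w$ and $\nu_m'\to\nu\in\mathcal P$ weakly. Then $w$ is supported in $I$ and
$$(1-a)w+a\,g*w+g*\nu-\nu=0.$$
Put $u=\nu+aw$. The last identity says that $g*u=\nu-(1-a)w$. Thus $u$ and $g*u$ are supported in $I$, and
$$\mu_a*u=(1-a)(\nu+aw)+a\big(\nu-(1-a)w\big)=\nu.$$
So $a\in\mathcal E_L$, which is a contradiction. □

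The next lemma is a deterministic oracle inequality for rule (1.6). Let $\xi_{jk}=y_{jk}-b_{jk}$ and
$$\Omega_j:=\Big\{\max_k|\xi_{jk}|\le\tau_{jT_j},\ \text{ and }\ \#\{k:|\xi_{jk}|>\tau_{jt}\}<2^{j-t}\text{ for all integers }1\le t<T_j\Big\}.$$

**Lemma 2.2.** *On $\Omega_j$ we have $\|\widehat b_j-b_j\|_\infty\le3\tau_{jT_j}$. Moreover, for every $p\in[1,\infty)$ and $t\in\{1,\dots,T_j\}$,*
$$\|\widehat b_j-b_j\|_p^p\lesssim A_t+B_t,\qquad A_t:=\sum_k\min\{|b_{jk}|,\tau_{jt}\}^p,\quad B_t:=2^{j-t}\tau_{jt}^p1\{t<T_j\}.$$

*Proof.* We omit the index $j$. Let $\widehat b^{(t)}$ be the result of hard thresholding at $2\tau_t$. Its $k$th error is at most $|\xi_k|+2\tau_t$, which gives the first claim.

This error is at most $3\min\{|b_k|,\tau_t\}$ if $|\xi_k|\le\tau_t$, and at most $3|\xi_k|$ otherwise. On $\Omega_j$,
$$\sum_k|\xi_k|^p1\{|\xi_k|>\tau_t\}\le\sum_{m=t}^{T-1}2^{j-m}\tau_{m+1}^p\lesssim B_t.$$
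Hence $\|\widehat b^{(t)}-b\|_p^p\lesssim A_t+B_t$ for every $t$.

If $\widehat t\ge t$, then (1.6) fails at every $m$ with $t\le m<\widehat t$. Therefore
$$\|\widehat b-\widehat b^{(t)}\|_p^p\le\sum_{m=t}^{\widehat t-1}2^{j-m+1}(2\tau_{m+1})^p\lesssim B_t.$$

If $\widehat t<t$, then (1.6) holds at $\widehat t$. On $\Omega_j$ this forces $|b_k|>\tau_{\widehat t}$ for at least $2^{j-\widehat t}$ indices. So $B_{\widehat t}\le A_{\widehat t}\le A_t$, and the bound for $\widehat b^{(\widehat t)}$ finishes the proof. □

Put $\eta=\|P_{n_1}-h\|_{-1}$. We have $E\eta^2\le1/n_1$, and changing one observation changes $\eta$ by at most $2/n_1$. The bounded differences inequality gives
$$P\{\sqrt{n_1}\,\eta>1+x\}\le e^{-x^2/2},\qquad x>0. \tag{2.2}$$

**Proposition 2.2.** *Let $f\in\mathcal F$, $\gamma\in\{0,\beta\}$ and $3\le N\le n$. Let $\mathcal A$ be an event determined by $Z_1,\dots,Z_{n_1}$ on which*
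$$\widetilde\omega\,|\widetilde\alpha-\alpha|\le2\eta\qquad\text{and}\qquad\sigma_j\le C_02^{j\gamma}N^{-1/2}\quad\text{for all }j\le J. \tag{2.3}$$
*Then $E\|\widehat f_n-f\|_p^p\lesssim R_N(\gamma)+P(\mathcal A^c)$. The implied constant may depend on $C_0$, but not on $\alpha$ or $N$. The required size of $\lambda$ does not depend on $C_0$.*

*Proof.* Write $\kappa=2\gamma+1$.

*Step 1: deviations.* Fix $j\le J$ and a unit vector $v$. Condition on a first half-sample in $\mathcal A$, and let $W=K_{\widetilde\alpha}\psi_{j,v}$. We have
$$h=\mu_{\widetilde\alpha}*f+(\alpha-\widetilde\alpha)(g*f-f).$$
By (2.1), (2.3) and $\|f\|_2\le\sqrt M$, the conditional mean of $\langle v,\xi_j\rangle$ has modulus at most
$$2\sqrt M\,\Gamma_j(\widetilde\alpha)|\widetilde\alpha-\alpha|\le4\sqrt{Mn}\,\eta\,\sigma_j.$$
Furthermore,
$$\int W^2h\le M\Gamma_j(\widetilde\alpha)^2,\qquad\|W\|_\infty\le\sqrt{n/\ln n}\,\Gamma_j(\widetilde\alpha),\qquad\Gamma_j(\widetilde\alpha)\le2\sqrt n\,\sigma_j.$$
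Apply Bernstein's inequality to the centred part and (2.2) to the conditional mean. This gives
$$P\big(\mathcal A\cap\{|\langle v,\xi_j\rangle|>\sigma_jx\}\big)\le C\exp\big(-c\min\{x^2,x\sqrt{\ln n}\}\big), \tag{2.4}$$
where $c$ and $C$ depend only on $M$.

*Step 2: the events $\Omega_j$.* Let $1\le t<T_j$, so that $j\ge3$ and $t<j/2$. Put $m=\lceil j/(2t)\rceil$. Then $m\le2^{j-t}$ and $j/2\le mt\le j$.

Suppose that at least $2^{j-t}$ indices satisfy $|\xi_{jk}|>\tau_{jt}$. Consider the unit vectors with exactly $m$ nonzero entries, each equal to $\pm m^{-1/2}$. At least $\binom{2^{j-t}}m$ of them satisfy $\langle v,\xi_j\rangle>\lambda\sigma_j\sqrt{mt}$. By Markov's inequality, (2.4) and $j\lesssim\ln n$, the intersection of this event with $\mathcal A$ has probability at most
$$C\,2^m\binom{|\Lambda_j|}m\binom{2^{j-t}}m^{-1}e^{-c'\lambda j}\le C\big(2e|\Lambda_j|2^{t-j}\big)^me^{-c'\lambda j}\le Ce^{(C'-c'\lambda)j}.$$
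A union bound over $k$ gives the same estimate for the event $\max_k|\xi_{jk}|>\tau_{jT_j}$ when $j\ge1$. The constants depend only on $M$, $L$ and the basis. We can therefore fix $\lambda$ so that
$$P(\mathcal A\setminus\Omega_j)\lesssim2^{-2(2\beta+1)pj},\qquad-1\le j\le J. \tag{2.5}$$

*Step 3: reduction.* The truncation in (1.7) does not increase the loss, and it bounds the loss by $2LM^p$. This accounts for the term $P(\mathcal A^c)$.

On $\mathcal A$, write $\sum_k(\widehat b_{jk}-b_{jk})\psi_{jk}=e_j+e_j'$, where $e_j$ carries the indicator of $\mathcal A\cap\Omega_j$ and $e_j'$ that of $\mathcal A\setminus\Omega_j$. Each coefficient error is at most $|\xi_{jk}|+2\tau_{jT_j}$, and (2.4) gives $E[|\xi_{jk}/\sigma_j|^{2p}1_{\mathcal A}]\lesssim1$. By (1.3), (2.3), (2.5) and the Cauchy–Schwarz inequality,
$$E\|e_j'\|_p^p\lesssim N^{-p/2}(j+2)^{p/2}2^{-\kappa pj/2}.$$
Minkowski's inequality then gives $E\|\sum_je_j'\|_p^p\lesssim N^{-p/2}\lesssim R_N(\gamma)$.

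It remains to bound $\sum_je_j$ and the levels above $J$. These bounds are deterministic. If $r>p$, Hölder's inequality and $|\Lambda_j|\lesssim2^j$ allow us to replace $r$ by $p$ without changing the rate. So assume $r\le p$, and put
$$d=(s-1/r)_+,\qquad\rho=sr+(p-r)d.$$
The Besov bound and $\|f\|_\infty\le M$ give $2^{j/2}\|b_j\|_\infty\lesssim2^{-jd}$. Hence
$$2^{j(p/2-1)}\|b_j\|_p^p\lesssim2^{-j\rho}. \tag{2.6}$$

*Step 4: the case $p<p_\gamma$.* By (2.6), the levels above $J$ contribute $O((\ln n/n)^{sr})$. This is $O(R_N(\gamma))$ because $sr>sp/(2s+\kappa)$ and $N\le n$.

Choose $j_0$ with $2^{j_0(2s+\kappa)}\sim N$. For $j\le j_0$, Lemma 2.2 with $t=1$ gives $\|e_j\|_p\lesssim2^{j\kappa/2}N^{-1/2}$.

For $j=j_0+i$ with $i\ge1$, take $t=\min\{T_j,\lceil\kappa p\rceil i\}$. Then $2^{j/2}\tau_{jt}\lesssim\sqrt i\,2^{i\kappa/2}2^{-j_0s}$, and Lemma 2.2 gives
$$\begin{aligned}\|e_j\|_p^p&\lesssim(2^{j/2}\tau_{jt})^{p-r}2^{-jsr}+2^{-\kappa pi}(2^{j/2}\tau_{jt})^p\\&\lesssim2^{-j_0sp}\,i^{p/2}\big(2^{-i\kappa(p_\gamma-p)/2}+2^{-i\kappa p/2}\big).\end{aligned}$$
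Thus $\sum_j\|e_j\|_p\lesssim2^{-j_0s}$, as required.

*Step 5: the case $p\ge p_\gamma$.* Choose $j_1\le J$ with $2^{j_1(\kappa+2d)}\sim N/\ln N$. By (2.6) and Lemma 2.2 with $t=T_j$, all levels above $j_1$ together contribute $O(2^{-j_1\rho})$. Note that $2^{-j_1\rho}\sim R_N(\gamma)$ if $p>p_\gamma$, and $2^{-j_1\rho}\sim(\ln N/N)^{sr/\kappa}$ if $p=p_\gamma$.

For $j\le j_1$ we have $T_j\lesssim\ln N$. Lemma 2.2, now with exponent $r$ and $t=T_j$, gives
$$\|e_j\|_\infty\le H_j:=C2^{j\kappa/2}\sqrt{\ln N/N},\qquad\|e_j\|_r\lesssim2^{-js}c_j,\qquad\text{where }\|(c_j)\|_q\le M.$$

At a given point put $\Theta=\max_{j\le j_1}H_j^{p-r}|e_j|^r$. Then $|e_j|\le\min\{H_j,\Theta^{1/r}H_j^{1-p/r}\}$. Use the first bound when $H_j\le\Theta^{1/p}$ and the second otherwise. Since $p>r$, both sums are geometric, and $\sum_{j\le j_1}|e_j|\lesssim\Theta^{1/p}$. Bounding the maximum by the sum and integrating, we get
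$$\Big\|\sum_{j\le j_1}e_j\Big\|_p^p\lesssim\sum_{j\le j_1}H_j^{p-r}2^{-jsr}c_j^r\lesssim2^{-j_1\rho}\sum_{j\le j_1}2^{(j-j_1)\kappa(p-p_\gamma)/2}c_j^r.$$
The last sum is $O(1)$ if $p>p_\gamma$. If $p=p_\gamma$, it is $O((\ln N)^{(1-r/q)_+})$ by Hölder's inequality. □

## 3. Proofs

*Proof of Theorem 1.1.* We have $D(\widehat\alpha)\le D(\alpha)\le\eta$. Hence $\inf_{\nu\in\mathcal P}\|\mu_{\widehat\alpha}*\nu-\mu_\alpha*f\|_{-1}\le2\eta$. Applying the definition of $\omega$ at $\alpha$ and at $\widehat\alpha$ gives
$$\max\{\omega(\alpha),\omega(\widehat\alpha)\}\,|\widehat\alpha-\alpha|\le2\eta. \tag{3.1}$$
The theorem follows from (2.2) and Proposition 2.1. □

*Proof of Theorem 1.2.* Part (iii) follows from Lemma 2.1 and Proposition 2.2, with $N=n$ and $\mathcal A$ the whole sample space. In the uniform case, parts (i) and (ii) are contained in Theorem 1.3, which is proved independently below.

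Otherwise take $\mathcal A=\{\eta\le n^{-1/4}\}$. By (2.2), $P(\mathcal A^c)\lesssim e^{-c\sqrt n}$. Since the loss is bounded, it suffices to consider large $n$.

For (i), Proposition 2.1 provides a compact neighbourhood $\mathcal C'$ of $\mathcal C$ in $[0,1)\setminus\mathcal E_L$, and $\inf_{\mathcal C'}\omega>0$. On $\mathcal A$, for large $n$ and uniformly in $\alpha\in\mathcal C$, inequality (3.1) gives $\widehat\alpha\in\mathcal C'$, and
$$D(1)\ge\omega(\alpha)(1-\alpha)-\eta>n^{-1/4}.$$
Thus $(\widetilde\alpha,\widetilde\omega)=(\widehat\alpha,\omega(\widehat\alpha))$. By (3.1) and Lemma 2.1(ii), condition (2.3) holds with $\gamma=0$ and $N=n$.

For (ii), we have $D(1)\le\eta\le n^{-1/4}$ on $\mathcal A$, so $(\widetilde\alpha,\widetilde\omega)=(1,1)$. By Lemma 2.1(iii), condition (2.3) holds with $\gamma=\beta$ and $N=n$.

Proposition 2.2 completes both parts. □

*Proof of Theorem 1.3.* Here $\widetilde\alpha=\widehat\alpha$, so (3.1) gives the first condition in (2.3). By Proposition 2.1 and Lemma 2.1(iii),
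$$\sigma_j\lesssim n^{-1/2}\min\{2^{j\beta},(1-\widehat\alpha)^{-1}\}.$$
Proposition 2.2, with $\gamma=\beta$, $N=n$ and $\mathcal A$ the whole sample space, gives the bound $R_n(\beta)$.

Next let $N=n(1-\alpha)^2$. If $N<3$, the second bound holds because the loss is bounded. Otherwise take $\mathcal A=\{|\widehat\alpha-\alpha|\le(1-\alpha)/2\}$. On this event $\sigma_j\lesssim N^{-1/2}$. By (3.1), (2.2) and $\inf\omega>0$, we have $P(\mathcal A^c)\lesssim e^{-cN}\lesssim R_N(0)$. Proposition 2.2 with $\gamma=0$ gives the bound $R_N(0)$. □

In the remaining proofs, $\chi$ is the smooth density proportional to $\exp(-1/(L^2-x^2))1\{|x|<L\}$. We use Le Cam's two-point bound: if two parameter values give laws of the sample whose total variation distance is bounded away from one, and their densities are $f$ and $f'$, then the minimax risk is $\gtrsim\|f-f'\|_p^p$.

*Proof of Theorem 1.4.* (i) and (ii). For $j\ge0$ let
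$$\iota_j:=\max_k\int\frac{(\mu_\alpha*\psi_{jk})^2}{\mu_\alpha*\chi},$$
where the maximum is over the wavelets supported in $[-L/2,L/2]$. By the Cauchy–Schwarz inequality, $\iota_j\le\max_k\int\psi_{jk}^2/\chi\lesssim1$ for every $g$ and $\alpha$.

For $g=g_\beta$ we claim that
$$\iota_j\lesssim(1-\alpha)^2+2^{-2j\beta}. \tag{3.2}$$
We may assume $\alpha\ge1/2$. As $g_\beta$ is the density of a difference of two independent Gamma variables,
$$g(x)=c\,e^{-|x|}\int_0^\infty e^{-2y}y^{\beta/2-1}(y+|x|)^{\beta/2-1}dy.$$
So $g>0$, and $|g^{(m)}(x)|\lesssim g(x)$ for $|x|\ge L$ and $m\le\ell$.

For $|x|>2L$ it follows that $g*\chi(x)\sim g(x)$. The vanishing moments also give $|g*\psi_{jk}(x)|\lesssim2^{-j\ell}g(x)$ there. On $[-2L,2L]$ we have $g*\chi\gtrsim1$, while Parseval's identity and the vanishing moments give $\|g*\psi_{jk}\|_2\lesssim2^{-j\beta}$. This proves (3.2).

Now take a finite set of levels, heights $H_j\lesssim1$, an integer $Q\ge4$, and numbers $\pi_j$ such that $2^j\pi_j$ is a positive integer. Suppose that
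$$Q\sum_j\pi_j\ \text{ is sufficiently small},\qquad\big\|(2^{js}H_j\pi_j^{1/r})_j\big\|_q\lesssim1,\qquad n2^{-j}H_j^2\iota_j\lesssim\ln Q. \tag{3.3}$$
By the first condition, we can choose $2^j\pi_j$ blocks of $Q$ wavelets at each level $j$, with all supports disjoint and contained in $[-L/2,L/2]$. Pick one wavelet from each block, independently and uniformly, and set
$$f=\chi+c_0\sum_{\text{picked}}2^{-j/2}H_j\psi_{jk}.$$
For small $c_0$ and large $M$, each such $f$ belongs to $\mathcal F$ and satisfies $f\ge\chi/2$.

Suppose that two such densities differ in one block only. By the third condition in (3.3), the Kullback divergence between the laws of the samples is at most $\frac14\ln Q$ when $c_0$ is small. By Fano's inequality, even if the other picks are revealed, any guess of the pick in this block is wrong with probability at least
$$1-\frac{\frac14\ln Q+\ln2}{\ln Q}\ge\frac14.$$
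Apply this to the guess nearest to $\widetilde f$ in $L^p$ on the support of the block. The Bayes loss on that support is then $\gtrsim2^{-j}H_j^p$. Summing over the blocks,
$$\mathcal R_n(\{\alpha\})\gtrsim\sum_j\pi_jH_j^p. \tag{3.4}$$

Let $\gamma=0$ in (i), and $\gamma=\beta$ in the first claim of (ii). In both cases $\iota_j\lesssim2^{-2j\gamma}$. With $\kappa,d,\rho$ as in the proof of Proposition 2.2, the following choices satisfy (3.3).

- If $p<p_\gamma$, take one level with $2^{j(2s+\kappa)}\sim n$. Take $H_j=2^{-js}$, $Q=4$, and $\pi_j$ comparable to a small constant. Then (3.4) is of order $2^{-jsp}\sim R_n(\gamma)$.

- If $p>p_\gamma$, or if $p=p_\gamma$ and $q\le r$, take one level with $2^{j(\kappa+2d)}\sim n/\ln n$. Take $H_j=2^{j\kappa/2}\sqrt{\ln n/n}\sim2^{-jd}$, $\pi_j\sim2^{-j\min\{sr,1\}}$, and $Q=\lceil n^\epsilon\rceil$ with $\epsilon>0$ small. Then (3.4) is of order $2^{-j\rho}\sim R_n(\gamma)$.

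- If $p=p_\gamma$ and $q>r$, fix $\frac1{2s+\kappa}<c_1<c_2<\frac1{\kappa+2d}$, and take all levels with $n^{c_1}\le2^j\le n^{c_2}$. Take $H_j=2^{j\kappa/2}\sqrt{\ln n/n}$, $Q$ as in the previous case, and $\pi_j\sim(\ln n)^{-r/q}(2^{js}H_j)^{-r}$. This is admissible because $H_j$, $\pi_j$ and $(2^j\pi_j)^{-1}$ are all bounded by a negative power of $n$. The number of levels is of order $\ln n$, and each contributes about $(\ln n)^{-r/q}(\ln n/n)^{sr/\kappa}$ to (3.4). The total is of order $R_n(\gamma)$.

For the second claim of (ii), note that $p<p_\beta<p_0$. Use the first construction at the level defined by
$$2^{-jsp}\sim\min\{R_n(\beta),R_{n(1-\alpha)^2}(0)\}.$$
Then $2^{j(2s+2\beta+1)}\gtrsim n$ and $2^{j(2s+1)}\gtrsim n(1-\alpha)^2$. By (3.2), condition (3.3) holds uniformly in $\alpha$, and (3.4) gives the claim.

(iii) Take $u$ from (1.2) for $L'$, and convolve it with a smooth density of small support. We may thus assume that $u$ and $g*u$ belong to $C_c^\infty(-L,L)$, that $\int u=1$, and that $\mu_\alpha*u\ge0$. Since $|g^{ft}(t)|<1$ for $t\ne0$, we have $g*u\ne u$.

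If $\alpha=0$, then $u$ is a density. For a fixed small $a>0$, the pairs $(0,\mu_a*u)$ and $(a,u)$ of a level and a density give the same law. Hence $\mathcal R_n(V)\gtrsim1$.

Let $0<\alpha<1$. Choose $C_1$ with $|g*u-u|\le C_1\chi$. Put $a=\alpha+\epsilon$ and
$$f=(1-C_1\epsilon)\,\mu_a*u+C_1\epsilon\chi,\qquad f'=(1-C_1\epsilon)\,\mu_\alpha*u+C_1\epsilon\chi.$$
We have $\mu_a*u=\mu_\alpha*u+\epsilon(g*u-u)\ge-C_1\epsilon\chi$. So $f,f'\in\mathcal F$ for small $\epsilon$ and large $M$, and $\|f-f'\|_p\sim\epsilon$.

The densities $h=\mu_\alpha*f$ and $h'=\mu_a*f'$ satisfy
$$h'-h=C_1\epsilon^2(g*\chi-\chi),\qquad h'\ge C_1\epsilon\min\{a,1-a\}(\chi+g*\chi).$$
Therefore $\int(h-h')^2/h'\lesssim\epsilon^3$. Take $\epsilon=cn^{-1/3}$ with $c$ small, and apply the two-point bound. □

*Proof of Corollary 1.1.* Suppose that $u$ satisfies (1.2). Put $v=g*u$ and $\nu=\mu_a*u$. Then $u^{ft}$, $v^{ft}$ and $\nu^{ft}$ are entire functions equal to one at the origin.

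If $g$ is real analytic, so is $v$. Since $v$ has compact support, $v=0$, which is impossible. Hence $\mathcal E_L=\emptyset$.

For $g=g_\beta$ we have $u^{ft}(t)=(1+t^2)^{\beta/2}v^{ft}(t)$ on the strip $|\operatorname{Im}t|<1$. The meromorphic function $u^{ft}/v^{ft}$ thus has order $\beta/2$ at $t=i$, so $\beta/2$ must be an integer. This shows that $\mathcal E_L=\emptyset$ in case (a). The rate follows from Theorems 1.3 and 1.4(ii).

Let $\beta=2k$ with $k$ odd, and let $a<1$. Then
$$\nu^{ft}(t)=\big[(1-a)(1+t^2)^k+a\big]v^{ft}(t).$$
The bracket vanishes at some point $t=iy$ with $y$ real, whereas $\nu^{ft}(iy)=\int e^{xy}d\nu(x)>0$. Hence no $a<1$ is exceptional in case (b).

Now let $\beta=2k$ for any integer $k\ge1$, and put
$$u=\Big(1-\frac{d^2}{dx^2}\Big)^k\chi,\qquad F_\epsilon=(1-\epsilon)\chi+\epsilon u.$$
Then $g*u=\chi$, so $1\in\mathcal E_L$. Moreover $u\ne\chi$, $\int F_\epsilon=1$, and
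$$\mu_{1-\epsilon}*u=F_\epsilon,\qquad g*F_\epsilon=\mu_{1-\epsilon}*\chi. \tag{3.5}$$
By induction on $m$,
$$\chi^{(m)}(x)=\chi(x)(L^2-x^2)^{-2m}\big[(-2x)^m+O(L-|x|)\big],\qquad|x|<L.$$
So $|u|\le C_2(L-|x|)^{-2\beta}\chi$, and $u$ has the sign $(-1)^k$ near $\pm L$.

If $k$ is even, then $F_\epsilon\ge0$ for all small $\epsilon$. By (3.5), $1-\epsilon\in\mathcal E_L$, and the pairs $(1,F_\epsilon)$ and $(1-\epsilon,\chi)$ give the same law. This proves (c).

If $k$ is odd, take $\delta=1/(16L\ln n)$ and $\epsilon=\delta^{2\beta}/(2C_2)$. For large $n$, $F_\epsilon\ge0$ on $\{|x|\le L-\delta\}$. Choose a smooth function $\zeta$ with values in $[0,1]$ that vanishes outside this set, equals one on $\{|x|\le L-2\delta\}$, and satisfies $\|\zeta\|_{C^\ell}\lesssim\delta^{-\ell}$. The formula for $\chi^{(m)}$ gives
$$\|(1-\zeta)F_\epsilon\|_{C^\ell}\lesssim e^{-1/(8L\delta)}=n^{-2}.$$
Hence $f=\zeta F_\epsilon/\int\zeta F_\epsilon$ belongs to $\mathcal F$, and $\|f-F_\epsilon\|_\infty\lesssim n^{-2}$.

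By (3.5), the laws of the sample under $(1,f)$ and $(1-\epsilon,\chi)$ are at total variation distance $O(1/n)$. On the other hand, $\|f-\chi\|_p\sim\epsilon$. The two-point bound gives the lower bound in (b). The assertion for each fixed $\alpha$ follows from Theorems 1.2 and 1.4. □

## 4. Conclusions

For bounded Besov densities on a known compact interval and a known noise density, one estimator attains the known-$\alpha$ minimax $L^p$ rate at every non-exceptional level $\alpha<1$, without using $\alpha$ or the Besov indices. Under (D) it attains the rate $R_n(\beta)$ at $\alpha=1$, which is optimal for symmetrized Gamma noise. Under (U) and with no exceptional level, its risk bound is uniform over $[0,1]$. Corollary 1.1 shows that an arbitrarily small change of $\beta$ can turn free adaptation into non-identifiability.

We have not determined the exact minimax risk near exceptional levels. Theorem 1.4(iii) also leaves open the borderline levels that are exceptional for $L$ but for no smaller interval.
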